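# Limits of Filtering with Stochastic Dominance Bounds: A Boundary Dichotomy and the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy and Rojas bound the filter of a finite Markov chain, in the likelihood ratio order and for every prior, by filters with low rank transition matrices. We determine how far this extends to continuous states. A scalar Gauss–Markov kernel with nonzero autoregression has no such bound except itself. For a smooth nondegenerate scalar diffusion with unattainable endpoints, finite rank bounds on both sides exist exactly when both endpoints are entrance boundaries. If the transition densities relative to the stationary law are bounded above and below at every positive time, the best rank $R$ bounds have error $\exp(-(1+o(1))t\lambda_R)$, uniformly over time, priors and sensors. Here $t$ is the sampling period and $\lambda_R$ is the $R$th nonzero eigenvalue of the negative generator. No continuous summary of the posterior by $R-1$ numbers has a better worst case exponent. Finally, we show that Kronecker powers of componentwise bounds on a positive, totally positive matrix are valid in all dimensions only in trivial cases.

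## I. Introduction

Consider a Markov signal $\{x_k\}$ with transition kernel $P$ on an ordered space $\mathcal X$. It is observed through conditionally independent measurements $y_k$ with likelihoods $B_y(x)$. Writing $P'\pi=\int\pi(dx)P(x,\cdot)$, the posterior evolves as
$$\pi_{k+1}=T(\pi_k,y_{k+1};P)\ \propto\ B_{y_{k+1}}\cdot P'\pi_k .\tag{1}$$

For finite $\mathcal X$, Krishnamurthy and Rojas [1] run (1) with low rank matrices satisfying a copositive ordering $\underline P\preceq P\preceq\bar P$. When $P$ is totally positive of order 2 (TP2), the resulting filters obey
$$\underline\pi_k\le_r\pi_k\le_r\bar\pi_k\quad\text{for all }k,\tag{2}$$
where $\le_r$ is the monotone likelihood ratio (MLR) order. They find the matrices by nuclear norm minimization, with no guarantee on the rank. They conclude by proposing an extension to continuous states, where (1) is generally infinite dimensional.

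### Motivation and Main Results

We ask: *which signals admit such bounds, and how accurate can the bounds be at a given rank?* As in [1], a bounding kernel must work for every prior.

1. *Existence.* If the rows of $P$ escape to the left end of an open interval, then $P$ is its own only lower bound (Theorem 1). This covers the scalar Kalman model, where even the conditional mean cannot be bounded by another kernel. For smooth scalar diffusions with unattainable endpoints, escape is the only obstruction to finite rank bounds (Theorem 2).

2. *Multivariate signals.* The Kronecker product bound in [1, Theorem 2] fails for three binary chains. For positive TP2 matrices, Theorem 3 identifies all componentwise bounds that survive every Kronecker power. They are either exact or no better than the rank one bound.

3. *Construction.* For independent diffusions or birth–death chains with densities bounded above and below, Theorem 4 converts a spectral truncation into dominance bounds without increasing its rank. The error bound is explicit and uniform in time. With more than one component, the ordering needs log-supermodular priors and likelihoods.

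4. *Optimality.* Theorem 5 gives a lower bound that also applies to nonlinear and unordered approximations. It matches the exponent of Theorem 4 when the densities are bounded at all times. It also shows that, for scalar diffusions, bounded densities are necessary for any finite rank guarantee that is uniform over sensors.

For example, take a restoring drift of order $|x|^\gamma$ with constant noise. There are no nontrivial bounds if $0<\gamma\le1$. If $\gamma>1$, the least rank giving accuracy $\epsilon$ is $\Theta((\log1/\epsilon)^{(\gamma+1)/(2\gamma)})$.

### Related Work

The closest results are the finite state theorems of [1], also presented in [2]. Low rank stochastic bounds for chains without observations appear in [3]. Series expansions of filters are classical, see for instance [8], and error bounds that are uniform in time are developed in [5]–[7]. Those approximations are not ordered relative to the true posterior. We know of no earlier existence criterion or optimal rate for copositive bounds on a continuous space.

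Several tools are borrowed. Propagating errors in Hilbert's metric follows [4], [5]. Using the Borsuk–Ulam theorem against continuous encodings is due to DeVore, Howard and Micchelli [9]. The monotonicity arguments rest on Karlin and Rinott [10].

## II. Existence of Stochastic Dominance Bounds

This section determines when bounding kernels exist. All proofs are in the Appendix.

### A. Signal Model

The space $\mathcal X$ is a finite subset of $\mathbb R$, an open interval, or a product of such sets with the coordinatewise order. Likelihoods are measurable, bounded and strictly positive. Filters being compared share their prior. The norm $\|\cdot\|_1$ is total variation, scaled so that probability measures are at distance at most 2.

The *rank* of a Markov kernel $Q$ is the dimension of the span of its rows $Q(x,\cdot)$. Suppose it is finite, and choose a basis of rows $Q(\xi_j,\cdot)$. Every row has norm one and therefore bounded coordinates, so for some constant $K$,
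$$Q(x,\cdot)\le K\sum_jQ(\xi_j,\cdot)\quad\text{for all }x.\tag{3}$$

### B. Preliminary Definitions

**Definition 1 (MLR order).** For probability measures on $\mathbb R$, write $\mu\le_r\nu$ if
$$\mu(C)\nu(C_0)\le\mu(C_0)\nu(C)$$
for all Borel sets $C_0<C$. Equivalently, the ratio of the density of $\mu$ to that of $\nu$ is nonincreasing [11, Theorem 1].

**Definition 2 (Copositive order).** For Markov kernels on $\mathcal X\subseteq\mathbb R$, write $Q\preceq P$ if $Q'\pi\le_rP'\pi$ for every prior $\pi$.

For bounds on a positive matrix, this is the order of [1]. Bayes' rule preserves and reflects $\le_r$. Thus $\underline P\preceq P\preceq\bar P$ is necessary for (2) to hold from every prior. For TP2 kernels it is also sufficient, by the induction in [1, Theorem 1].

**Definition 3 (Multivariate TP2).** For densities relative to a product measure, write $f\le_{\rm TP2}g$ if
$$f(x)g(z)\le f(x\wedge z)\,g(x\vee z)\quad\text{for all }x,z.$$
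A nonnegative function $f$ is MTP2 (log-supermodular) if this holds with $g=f$. A measure is MTP2 if it has an MTP2 density relative to some product measure. In one dimension these last two conditions are automatic.

**Result 1** ([10]). Products and marginals of MTP2 functions are MTP2. If $f\le_{\rm TP2}g$ are probability densities, every bounded nondecreasing function has mean under $f$ at most its mean under $g$.

### C. Rigidity of the Copositive Order

**Theorem 1 (Rigidity).** *Let $P,Q$ be Markov kernels on $\mathcal X\subseteq\mathbb R$, and put $\tau(a)=\inf_xP(x,(a,\infty))$.*

1. *If $Q\preceq P$, then for all $x$, $a$ and Borel $C\subseteq(a,\infty)$,*
$$Q(x,C)\le P(x,C)+2\sqrt{\tau(a)}.$$
2. *If $\mathcal X$ is an open interval and $\tau\equiv0$ on $\mathcal X$, then $Q\preceq P$ implies $Q=P$.*
3. *Let $\mathcal X=\mathbb R$, $\tau\equiv0$ and $y_k=x_k+v_k$, with $v_k\sim N(0,\sigma_v^2)$ and $\sigma_v>0$. Suppose that the mean of $T(\pi,y;Q)$ is at most that of $T(\pi,y;P)$ for every $y$ and every $\pi$ supported on at most two points. Then $Q=P$.*

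Upper bounds obey the mirror statements. No rank or total positivity assumption is made.

Statement 1 also constrains finite models. A row of $Q$ at distance $\epsilon$ from the same row of $P$ must put mass at least $\epsilon/2-2\sqrt{\tau(a)}$ at or below $a$. A lower bound for a truncated Gaussian walk therefore has to jump to the vicinity of the truncation boundary.

Two-point priors are essential here. A Gaussian kernel shifted to the left gives a one-step lower bound from every point prior, but not from all their mixtures.

### D. A Dichotomy for Diffusions

Let $P=P_t$ be the time $t>0$ kernel of
$$dx=b(x)\,dt+\sigma(x)\,dW\quad\text{on }\mathcal X=(\ell_-,\ell_+).\tag{4}$$
Throughout, $b$ and $\sigma>0$ are smooth, and neither endpoint is reached in finite time. Let $dV/dx=-2b/\sigma^2$. The speed measure is $m(dx)\propto\sigma^{-2}e^{-V}dx$, normalized when it is finite.

In Feller's classification [14], $\ell_-$ is an *entrance* boundary if $e^{V(x)}m((\ell_-,x])$ is integrable near $\ell_-$. Otherwise it is *natural*. The endpoint $\ell_+$ is classified symmetrically.

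**Result 2.** The following classical facts hold for every $t>0$.

(i) $P_t(x,dz)=p_t(x,z)m(dz)$, where $p_t$ is positive, continuous, symmetric and TP2 [12], [13].

(ii) $\sup_x\|p_t(x,\cdot)\|_{C^2(J)}<\infty$ for each compact interval $J\subset\mathcal X$. This is the interior parabolic estimate [19], since these functions solve the same equation in $(t,z)$ and have unit mass.

(iii) If $\ell_-$ is natural, then $P_t(x,(a,\ell_+))\to0$ as $x\downarrow\ell_-$, for every $a\in\mathcal X$. If $\ell_-$ is entrance, then $\{P_t(x,\cdot):x\le x^*\}$ is tight in $\mathcal X$, for every $x^*\in\mathcal X$. These follow from stochastic monotonicity and the Feller property of the process with its entrance boundaries adjoined [15, Ch. 23].

**Theorem 2 (Boundary Dichotomy).** *Consider the diffusion (4).*

1. *If $\ell_-$ is natural, the only Markov kernel $\underline P\preceq P$ is $P$ itself, and its rank is infinite.*
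2. *If $\ell_-$ is entrance, then for every $x^*\in\mathcal X$ and $\epsilon>0$ there is a finite rank Markov kernel $\underline P\preceq P$ with*
$$\|\underline P(x,\cdot)-P(x,\cdot)\|_1\le\epsilon\quad\text{for all }x\le x^*.$$
*If $\ell_+$ is also entrance, this can be achieved for all $x\in\mathcal X$.*

Again the mirror statements hold for upper bounds. Hence a finite rank pair $\underline P\preceq P\preceq\bar P$ exists if and only if both endpoints are entrance. In that case the one-step accuracy constraint of [1] can be met for every $\epsilon>0$.

### E. Kronecker Products

For $L$ independent chains, [1, Theorem 2] asserts that $\underline A\preceq A$ implies
$$(\underline A^{\otimes L})'\pi\ \le_{\rm TP2}\ (A^{\otimes L})'\pi.\tag{5}$$
This fails even for MTP2 priors.

**Theorem 3.** *Let $A$ be an $S\times S$ TP2 stochastic matrix with positive entries and rows $A_1,\dots,A_S$. Let $\underline A$ be stochastic. Then (5) holds for every $L\ge1$ and every MTP2 prior if and only if either $\underline A=A$, or $\underline A_i\le_rA_1$ for all $i$.*

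In the second case the prediction lies below $A_1^{\otimes L}$, which is already the rank one bound. The next section constructs valid multivariate bounds by working on the product space directly.

## III. Spectral Construction of Low Rank Bounds

Let the signal have $L\ge1$ independent components, sampled with period $t$. Each is a diffusion (4) or a finite irreducible birth–death chain in continuous time. The latter is the model in the experiments of [1], and it satisfies Result 2(i) relative to its stationary law. Let $m$ and $p_t$ be the products of the component measures and densities, and write $p=p_t$. Define
$$\chi(s)=\sup_{x,z}\max\{p_s(x,z),\,1/p_s(x,z)\}.$$

Suppose $\chi=\chi(s)<\infty$. Then $m$ is a probability measure, $\chi^{-1}\le p_u\le\chi$ for $u\ge s$, and $P_s$ is Hilbert–Schmidt on $L^2(m)$. So the negative generator has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, with bounded orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$. Parseval's identity for the functions $p_{u/2}(x,\cdot)$ gives
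$$p_u(x,z)=\sum_je^{-u\lambda_j}\phi_j(x)\phi_j(z),\qquad u\ge s.\tag{6}$$

### A. Construction of $\underline P$ and $\bar P$

Take $s\le t/3$ and $1\le R<|\mathcal X|$. Let $w_n^-$ and $w_n^+$ tend monotonically to the bottom and top of $\mathcal X$. Fix $o\in\mathcal X$ and set
$$\psi_z(w)=\log\frac{p_s(w,z)}{p_s(w,o)},\qquad \beta(z)=\lim_n\big[\psi_z(w_n^+)-\psi_z(w_n^-)\big]+\text{const},$$
with the constant chosen so that $\inf\beta=0$. Put $\eta=\chi^2e^{-(t-3s)\lambda_R}$. The density of $\underline P$ is built in three steps.

1. *Truncate.* Let $\hat p(x,z)=\sum_{j<R}e^{-t\lambda_j}\phi_j(x)\phi_j(z)$.
2. *Tilt.* Let $q(x,z)=\hat p(x,z)\,e^{-\eta\beta(x)-\eta\beta(z)}/(1+\eta)$.
3. *Restore the lost mass.* Let $\nu$ be a subsequential limit of $q(w_n^-,\cdot)$, normalized to a probability density. Put
$$\underline p(x,z)=q(x,z)+c(x)\nu(z),\qquad c(x)=1-\int q(x,z)\,m(dz).$$

Reversing every coordinate gives $\bar P$. For a finite observation alphabet, an update with either kernel is a multiplication by a precomputed $R\times R$ matrix, followed by normalization.

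### B. Sample Path Bounds

Let $\pi_k^Q$ be the filter run with kernel $Q$. Its worst case error is
$$\mathcal E(Q)=\sup\|\pi_k^Q-\pi_k\|_1,$$
where the supremum is over all times, priors and sequences of likelihoods. This dominates the one-step error $\sup_\pi\|Q'\pi-P'\pi\|_1$ used in [1].

**Theorem 4 (Spectral Dominance Bounds).** *Let $0<s\le t/3$ and $\chi=\chi(s)<\infty$, and suppose that*
$$\varepsilon_R:=10\chi^7e^{-(t-3s)\lambda_R}\le1.$$
*Then $\underline P$ and $\bar P$ are well defined Markov kernels of rank at most $R$, and:*

1. *If the prior and the likelihoods are MTP2, then $\underline\pi_k\le_{\rm TP2}\pi_k\le_{\rm TP2}\bar\pi_k$ for all $k$. In particular, when $L=1$, (2) holds for every prior and sensor.*
2. *$\mathcal E(\underline P)\le\varepsilon_R$ and $\mathcal E(\bar P)\le\varepsilon_R$.*

The tilt can be small because a TP2 kernel turns a uniformly small error into one whose increments are small relative to those of $\beta$. The bound depends on the state space only through $\chi$ and $\lambda_R$.

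## IV. Optimality of the Bounds

A rank $R$ predictor lies in an affine space of dimension at most $R-1$. We compare it with all continuous summaries of that dimension.

**Theorem 5 (Lower Bounds).**

1. *In the model of Section III, let $s>0$, $\chi(s)<\infty$ and $1\le R<|\mathcal X|$. Let $\Phi$ map probability measures to $\mathbb R^{R-1}$, continuously in total variation. Let $\Psi$ be any map from $\mathbb R^{R-1}$ to finite signed measures. Then*
$$\sup_\pi\|\Psi(\Phi(\pi))-P'\pi\|_1\ \ge\ \chi(s)^{-1}e^{-(t+s)\lambda_R}.$$
*In particular, the same lower bound holds for $\mathcal E(Q)$ whenever $Q$ is a Markov kernel of rank at most $R$.*
2. *For a scalar diffusion (4) with $\chi(t)=\infty$, every finite rank Markov kernel $Q$ has the largest possible error, $\mathcal E(Q)=2$.*

Let $E_R$ be the infimum of $\max\{\mathcal E(\underline P),\mathcal E(\bar P)\}$ over pairs of Markov kernels of rank at most $R$ that satisfy Statement 1 of Theorem 4. Letting $R\to\infty$ and then $s\downarrow0$ in Theorems 4 and 5 gives the exact exponent.

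**Corollary 1.** *In the model of Section III, suppose that $\mathcal X$ is infinite and $\chi(s)<\infty$ for all $s>0$. Then*
$$E_R=\exp\big(-(1+o(1))\,t\lambda_R\big)\qquad\text{as }R\to\infty.$$

For these signals, neither dropping the dominance requirement nor allowing nonlinear continuous compression improves the exponent.

## V. Examples

*1) Additive noise.* Let $x_{k+1}=f(x_k)+w_k$ on $\mathbb R$, with $f$ unbounded below and any iid noise. Then $\tau\equiv0$, so Theorem 1 applies. This includes the Kalman model $f(x)=ax$ with $a\ne0$.

*2) Power law drift.* Let $\sigma=\sqrt2$ and $\gamma>0$. Suppose that $b(x)\sim-\operatorname{sgn}(x)|x|^\gamma$ and $db/dx=O(|x|^{\gamma-1})$ as $|x|\to\infty$. The integrand in Feller's test is asymptotic to $|x|^{-\gamma}$. For $\gamma\le1$, both endpoints are therefore natural and there are no nontrivial bounds.

For $\gamma>1$, both endpoints are entrance. The negative generator is unitarily equivalent to $-d^2/dx^2+U$, where
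$$U=\tfrac14b^2+\tfrac12\,db/dx\sim\tfrac14|x|^{2\gamma}.$$
Potentials growing like a power greater than two are intrinsically ultracontractive [17], meaning that each $p_s$ is bounded. Inequality (10) below bounds $p_s$ away from zero. Also $\lambda_R\asymp R^{2\gamma/(\gamma+1)}$, by comparison with pure power potentials [18]. Corollary 1 gives
$$\log(1/E_R)\asymp R^{2\gamma/(\gamma+1)}.$$
For the double well drift $b(x)=x-x^3$, the optimal rank for accuracy $\epsilon$ is $\Theta((\log1/\epsilon)^{2/3})$.

*3) Bounds on one side only.* For $dx=(1-x)\,dt+\sqrt{2x}\,dW$ on $(0,\infty)$, the origin is entrance and infinity is natural. Finite rank lower bounds exist, but $P$ is its own only upper bound.

*4) Failure of the Kronecker bound.* Take $L=3$ and
$$A=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad \underline A=\frac14\begin{bmatrix}3&1\\2&2\end{bmatrix},$$
so that $\underline A\preceq A$. Let the prior be uniform on $\{111,222\}$, which is MTP2.

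The states $111$ and $211$ have predicted masses $28/128$ and $12/128$ under $A^{\otimes3}$. Under $\underline A^{\otimes3}$ they have masses $35/128$ and $17/128$. Now observe that the last two components equal 1. The true conditional mean of the first component is $1.3$, whereas its supposed lower bound is $1+17/52>1.32$. The violation persists under small independent observation noise.

## VI. Discussion

For the scalar diffusions (4), boundary behavior decides whether the method of [1] extends. A natural boundary excludes every nontrivial bound on its side. Two entrance boundaries allow finite rank bounds of any one-step accuracy. Nontrivial accuracy over all sensors requires bounded densities. When they are bounded at all times, the spectrum gives the exact exponent.

The negative results are worst case statements over priors, so a fixed prior and sensor may permit more. The constant $\chi(s)$ can be large, and it grows exponentially with the number of identical components. The multivariate ordering in Theorem 4 does not cover the noisy sum sensor of [1], whose likelihood is not MTP2.

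## Appendix: Proofs

### A. Proof of Theorem 1

*Statement 1.* Fix $\xi\in\mathcal X$ and $w\in(0,1)$. Put $\theta=P(\xi,(a,\infty))$ and $\pi=(1-w)\delta_\xi+w\delta_x$. Apply Definition 1 with $C_0=(-\infty,a]$, and use $Q'\pi(C_0)\le1$. This gives
$$wQ(x,C)\,(1-w)(1-\theta)\le(1-w)\theta+wP(x,C).$$
Divide by $w$, and use $(1-w)(1-\theta)\ge1-w-\theta$ and $Q(x,C)\le1$. We obtain
$$Q(x,C)\le P(x,C)+w+\theta/w.$$
Now take the infimum over $w$ and $\xi$. Only priors on at most two points were used.

*Statement 2.* Let $a$ decrease to the left endpoint. Statement 1 gives $Q(x,\cdot)\le P(x,\cdot)$. Both are probability measures, so they are equal.

*Statement 3.* Let $G(x,\cdot)=N(x,\sigma_v^2)$, and let $f_\mu$ be the density of $G'\mu$. Differentiating under the integral shows that the posterior mean from a predictor $\mu$ is
$$y+\sigma_v^2\,\frac{d}{dy}\log f_\mu(y),$$
which is Tweedie's formula. The hypothesis thus says that $f_{Q'\pi}/f_{P'\pi}$ is nonincreasing. That is, $(QG)'\pi\le_r(PG)'\pi$ for all priors on at most two points.

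For every $n$,
$$PG(x,(a,\infty))\le P(x,(a-n,\infty))+\mathbb P(v_1>n).$$
Hence $\tau\equiv0$ for $PG$ too, and the preceding argument gives $QG=PG$. The Gaussian characteristic function has no zeros, so $Q=P$. ∎

### B. Proof of Theorem 2

For a kernel density $q$, write $q_\pi(z)=\int q(x,z)\,\pi(dx)$. The following lemma applies to both the scalar and the product models.

**Lemma 1.** *Let $\pi$ be an MTP2 prior.*

*(i) If $f(x,z)$ is bounded and nonincreasing, then $(fp)_\pi/p_\pi$ is nonincreasing.*

*(ii) If $\nu>0$ and $p(x,\cdot)/\nu$ is nondecreasing for every $x$, then $\nu/p_\pi$ is nonincreasing.*

*Proof.* The law $\pi(dx)p(x,z)m(dz)$ is MTP2. Hence the conditional law of $x$ given $z$ increases with $z$ in the TP2 order. Result 1 and the monotonicity of $f$ give (i). For (ii), integrate $p(x,\cdot)/\nu$ against $\pi$. ∎

*Statement 1.* Result 2(iii) gives $\tau\equiv0$, so Theorem 1 applies. The rows of $P$ are not tight, so (3) excludes finite rank.

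*Statement 2.* Let $D=(\ell_-,x^*]$, or $D=\mathcal X$ when both endpoints are entrance. By tightness, some compact $J_0$ has $P_{t/2}(x,J_0)\ge1/2$ for all $x\in D$. Therefore
$$p(x,z)\ge\tfrac12\min_{w\in J_0}p_{t/2}(w,z),\qquad x\in D.\tag{7}$$

By Result 2(ii) and the Arzelà–Ascoli theorem, $p(x_n,\cdot)$ converges locally uniformly along some sequence $x_n\downarrow\ell_-$. Call the limit $\nu$. It is positive by (7), and it is a probability density by tightness. By TP2, $p(x,\cdot)/\nu$ is nondecreasing for every $x$.

Fix $\delta\in(0,1)$. Choose $J=[a_0,a_1]$ with $P(x,J)\ge1-\delta$ for all $x\in D$. Then also $\int_J\nu\,dm\ge1-\delta$. Let $I$ denote piecewise linear interpolation on a uniform grid of $J$ with mesh $h$.

For priors $\pi$ on $D$, the functions $p_\pi$ are uniformly bounded in $C^2(J)$. By (7) they are also uniformly bounded away from zero on $J$. So $\log(Ip_\pi/p_\pi)$ has supremum norm and Lipschitz constant $O(h)$, uniformly in $\pi$. Choose $h$ to make these at most $\delta$ and $\delta/(a_1-a_0)$ respectively, and put
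$$v(z)=\exp\Big(-\delta-\delta\,\frac{z-a_0}{a_1-a_0}\Big).$$
Then, for every prior $\pi$ on $D$,
$$v\,Ip_\pi/p_\pi\ \text{ is nonincreasing on }J,\text{ with values in }[e^{-3\delta},1].\tag{8}$$

Define
$$q(x,z)=(1-\delta)\mathbf 1_D(x)\times\begin{cases}v(a_0)\,p(x,a_0)\,\nu(z)/\nu(a_0),&z<a_0,\\ v(z)\,(Ip(x,\cdot))(z),&z\in J,\\ 0,&z>a_1.\end{cases}$$
Since $p(x,\cdot)/\nu$ is nondecreasing,
$$(1-\delta)\,p(x,a_0)/\nu(a_0)\le P(x,J)\le1.$$
So each row of $q$ has mass at most $\delta$ below $a_0$. By (8) it has mass at most $1-\delta$ on $J$. Hence $c(x)=1-\int q(x,\cdot)\,dm\ge0$, and $\underline p(x,z)=q(x,z)+c(x)\nu(z)$ is a Markov density of finite rank.

For $x\in D$, (8) gives
$$\int\min\{\underline p(x,\cdot),p(x,\cdot)\}\,dm\ge(1-\delta)^2e^{-3\delta}\ge1-5\delta.$$
The row error is therefore at most $10\delta$, which is at most $\epsilon$ for small $\delta$.

It remains to check the order for an arbitrary prior $\pi$. By Lemma 1(ii), it suffices to show that $q_\pi/p_\pi$ is nonincreasing. This is trivial if $\pi(D)=0$. Otherwise let $\pi_D$ be the restriction of $\pi$ to $D$. On $J$,
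$$\frac{q_\pi}{p_\pi}=(1-\delta)\,\frac{v\,Ip_{\pi_D}}{p_{\pi_D}}\cdot\frac{p_{\pi_D}}{p_\pi}.$$
The first fraction is nonincreasing by (8). The second is nonincreasing by Lemma 1(i) with $f=\mathbf 1_D(x)$.

On $z\le a_0$, the ratio $q_\pi/p_\pi$ is a constant multiple of $\nu/p_\pi$. This includes $z=a_0$, because $a_0$ is a grid point. Above $a_1$ the ratio vanishes. It is therefore nonincreasing on all of $\mathcal X$. ∎

### C. Proof of Theorem 3

*Sufficiency.* If $\underline A=A$, then (5) says that the prediction is MTP2, which follows from Result 1. In the other case, let $a=A_1^{\otimes L}$. The two sides of (5) are $fa$ and $ga$, with $f$ nonincreasing and $g$ nondecreasing. Since $a(x)a(z)=a(x\wedge z)a(x\vee z)$, (5) follows.

*Necessity.* Put $r(i,j)=\underline A_{ij}/A_{ij}$. Point priors with $L=1$ show that $r$ is nonincreasing in $j$.

Suppose first that $r(\tilde\imath,j)>r(i,j)$ for some $i<\tilde\imath$ and some $j$. Choose $\theta\in(0,1)$ with $\theta r(\tilde\imath,j)>r(i,j)$. Fix a state $k$ and let $L=N+1$. Give the points $(1,i,\dots,i)$ and $(k,\tilde\imath,\dots,\tilde\imath)$ prior weights proportional to $A_{ij}^{-N}$ and $\theta^NA_{\tilde\imath j}^{-N}$. The points are comparable, so this prior is MTP2.

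As functions of $n$, the true and lower predictions at $(n,j,\dots,j)$ are proportional to
$$A_{1n}+\theta^NA_{kn}\qquad\text{and}\qquad\underline A_{kn}+\Big(\frac{r(i,j)}{\theta r(\tilde\imath,j)}\Big)^N\underline A_{1n}.$$
By (5), the second is MLR below the first. Letting $N\to\infty$ gives $\underline A_k\le_rA_1$, and $k$ was arbitrary.

Otherwise $r$ is nonincreasing in $i$ too. Since $A_1\le_rA_i$,
$$1=\sum_jA_{1j}r(1,j)\ge\sum_jA_{1j}r(i,j)\ge\sum_jA_{ij}r(i,j)=1.$$
Equality in the first step forces $r(i,j)=r(1,j)=:r(j)$.

If $A_1=A_S$, all rows of $A$ coincide, and $\underline A_i\le_rA_1$ for all $i$. If not, $A_S/A_1$ is nondecreasing and nonconstant. Then $F_n=\sum_{j\le n}(A_{1j}-A_{Sj})>0$ for every $n<S$. Summation by parts gives
$$0=\sum_j(A_{1j}-A_{Sj})r(j)=\sum_{n<S}F_n\,[r(n)-r(n+1)].$$
Thus $r$ is constant, and $\underline A=A$. ∎

### D. Proof of Theorem 4

For equivalent probability measures, Hilbert's metric $H(\mu,\tilde\mu)$ is the essential supremum minus the essential infimum of $\log(d\mu/d\tilde\mu)$. Applying Bayes' rule to both measures leaves it unchanged. When $\chi^{-1}\le p\le\chi$, Birkhoff's theorem [16], [5] gives
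$$H(P'\mu,P'\tilde\mu)\le\frac{\chi^2-1}{\chi^2+1}H(\mu,\tilde\mu)\le(1-\chi^{-2})H(\mu,\tilde\mu).\tag{9}$$

**Lemma 2.** $\|\mu-\tilde\mu\|_1\le H(\mu,\tilde\mu)/2$.

*Proof.* Assume $H<\infty$. Let $\psi=\log(d\mu/d\tilde\mu)$ and $\mu_\theta\propto e^{\theta\psi}\tilde\mu$. For $|f|\le1$, the derivative of $\int f\,d\mu_\theta$ is the covariance of $f$ and $\psi$ under $\mu_\theta$. Its modulus is at most $H/2$. Integrate over $\theta\in[0,1]$. ∎

Put $\delta=5\chi\eta$. The hypothesis gives $\delta\le1/2$ and $\eta\le1/10$.

**Part 1: The function $\beta$.** Each $\psi_z$ is bounded and is a sum of monotone functions of the separate coordinates of $w$. So the limit defining $\beta$ exists. Since $|\psi_{\tilde z}-\psi_z|\le2\log\chi$ for all $z,\tilde z$, we have $0\le\beta\le4\log\chi$.

For $z\le\tilde z$, TP2 makes $\psi_{\tilde z}-\psi_z$ nondecreasing in $w$. Its oscillation therefore equals $\beta(\tilde z)-\beta(z)$.

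**Part 2: The ratio $r=q/p$ is nonincreasing.** Let $F=p_{t-2s}$, and let $\hat F$ be the sum of its first $R$ terms in (6). By Cauchy–Schwarz,
$$|F-\hat F|(w,\tilde w)\le e^{-(t-3s)\lambda_R}\sqrt{p_s(w,w)\,p_s(\tilde w,\tilde w)}\le\chi e^{-(t-3s)\lambda_R}.$$
Since $F\ge1/\chi$, it follows that $|\hat F/F-1|\le\eta$.

Consider the probability measures
$$\mu_{x,z}(dw,d\tilde w)=\frac{p_s(x,w)\,F(w,\tilde w)\,p_s(\tilde w,z)}{p(x,z)}\,m(dw)\,m(d\tilde w).$$
Applying $P_s$ on both sides of $\hat F$ produces $\hat p$, so
$$g(x,z):=\frac{\hat p(x,z)}{p(x,z)}-1=\int(\hat F/F-1)\,d\mu_{x,z}.$$
In particular $|g|\le\eta$.

For $z\le\tilde z$, Part 1 gives $H(\mu_{x,z},\mu_{x,\tilde z})\le\beta(\tilde z)-\beta(z)$. Lemma 2 and $1+g\ge1/2$ then yield
$$\big|\log(1+g(x,\tilde z))-\log(1+g(x,z))\big|\le\eta\,[\beta(\tilde z)-\beta(z)].$$
By symmetry, the same estimate holds in $x$. Hence
$$r(x,z)=\frac{1+g(x,z)}{1+\eta}\,e^{-\eta\beta(x)-\eta\beta(z)}$$
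is nonincreasing in $(x,z)$. Using $2+8\log\chi\le5\chi$, we also get
$$1\ge r\ge1-2\eta-8\eta\log\chi\ge1-\delta.$$

**Part 3: The kernel $\underline P$.** The rows of $q$ are bounded by $\chi$ and lie in the span of $\phi_je^{-\eta\beta}$, $j<R$. So a subsequence of $q(w_n^-,\cdot)$ converges uniformly within that span. The limit is positive and has mass at least $1-\delta$.

Thus $\nu$ is well defined, $0<\nu\le2\chi$, and $0\le c\le\delta$. It follows that $\underline P$ is a Markov kernel of rank at most $R$, with
$$1-\delta\le\underline p/p\le1+2\chi^2\delta.$$

Once $w_n^-\le x$, the function
$$z\mapsto\frac{p(x,z)}{q(w_n^-,z)}=\frac{p(x,z)}{p(w_n^-,z)}\cdot\frac1{r(w_n^-,z)}$$
is nondecreasing. In the limit, $p(x,\cdot)/\nu$ is nondecreasing for every $x$.

**Part 4: Dominance.** By Result 1, every $\pi_k$ is MTP2. We show by induction that $\underline\pi_k=\rho_k\pi_k$, with $\rho_k\ge0$ bounded and nonincreasing. Initially $\rho_0=1$.

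The likelihood cancels in the ratio of the two posteriors, so $\rho_{k+1}(z)$ is proportional to
$$\frac{\int\rho_k(x)\,r(x,z)\,p(x,z)\,\pi_k(dx)}{p_{\pi_k}(z)}+\Big(\int c\,d\underline\pi_k\Big)\frac{\nu(z)}{p_{\pi_k}(z)}.$$
Both terms are bounded, and both are nonincreasing by Lemma 1. This completes the induction.

In terms of densities, we conclude that
$$\underline\pi_k(x)\pi_k(z)=\rho_k(x)\pi_k(x)\pi_k(z)\le\underline\pi_k(x\wedge z)\,\pi_k(x\vee z).$$
That is, $\underline\pi_k\le_{\rm TP2}\pi_k$.

**Part 5: Accuracy.** For every probability measure $\mu$, Part 3 gives
$$H(\underline P'\mu,P'\mu)\le\log\frac{1+2\chi^2\delta}{1-\delta}\le4\chi^2\delta.$$
Let $H_k=H(\underline\pi_k,\pi_k)$, now for an arbitrary prior and arbitrary likelihoods. The triangle inequality and (9) give
$$H_{k+1}\le4\chi^2\delta+(1-\chi^{-2})H_k,\qquad H_0=0.$$
So $H_k\le4\chi^4\delta$. By Lemma 2, $\|\underline\pi_k-\pi_k\|_1\le2\chi^4\delta=\varepsilon_R$.

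Reversing all coordinates preserves MTP2, so the statements for $\bar P$ follow in the same way. ∎

### E. Proof of Theorem 5

*Statement 1.* Let $\Sigma$ be the set of $f\in\operatorname{span}(\phi_1,\dots,\phi_R)$ with $\|f\|_\infty=1$. For $f\in\Sigma$, both $(1+f)m$ and $(1-f)m$ are probability measures. The set $\Sigma$ is the unit sphere of an $R$-dimensional normed space. By the Borsuk–Ulam theorem, some $f\in\Sigma$ satisfies
$$\Phi((1+f)m)=\Phi((1-f)m).$$
The true predictions from these two priors differ by $2(P_tf)m$. One of them is therefore decoded with error at least $\|P_tf\|_{L^1(m)}$.

By Cauchy–Schwarz and (6),
$$1=\|f\|_\infty^2\le\|f\|_2^2\,\sup_x\sum_{j\le R}\phi_j(x)^2\le\chi(s)e^{s\lambda_R}\|f\|_2^2.$$
Consequently,
$$\|P_tf\|_{L^1(m)}\ge\langle f,P_tf\rangle\ge e^{-t\lambda_R}\|f\|_2^2\ge\chi(s)^{-1}e^{-(t+s)\lambda_R}.$$

For a kernel $Q$ of rank at most $R$, take $\Phi(\pi)$ to be affine coordinates of $Q'\pi$. One filter step with a constant likelihood then gives the bound on $\mathcal E(Q)$.

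*Statement 2.* Suppose that $Q$ has finite rank and $\mathcal E(Q)<2$. We show that $\chi(t)<\infty$. Choose $M>1$ with $\mathcal E(Q)<2-4/M$.

Suppose $Q(x,C)>M^2P(x,C)$ for some $x$ and $C$. Use the prior $\delta_x$, with a likelihood equal to $M/Q(x,C)$ on $C$ and to 1 elsewhere. The posterior probability of $C$ is at least $M/(M+1)$ under $Q$, and at most $1/M$ under $P$. This contradicts the choice of $M$. The same argument applies with $P$ and $Q$ exchanged, so
$$M^{-2}P\le Q\le M^2P.$$

Combining this with (3), continuity and symmetry gives
$$p_t(x,z)\le KM^4\sum_jp_t(\xi_j,z)=KM^4\sum_jp_t(z,\xi_j).$$
By Result 2(ii), $p_t$ is bounded above. The same display shows that the rows of $P_t$ are tight, so both endpoints are entrance by Result 2(iii).

Finally, when both endpoints are entrance, for any $u>0$ there is a compact $J$ with $P_{u/3}(x,J)\ge1/2$ for all $x$. The Chapman–Kolmogorov equation and symmetry give
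$$p_u(x,z)=\iint P_{u/3}(x,dw)\,p_{u/3}(w,\tilde w)\,P_{u/3}(z,d\tilde w)\ge\tfrac14\min_{J\times J}p_{u/3}>0.\tag{10}$$
Taking $u=t$ shows that $\chi(t)<\infty$. ∎

## References

[1] V. Krishnamurthy and C. R. Rojas, "Reduced complexity filtering with stochastic dominance bounds: A convex optimization approach," arXiv:1407.0738, 2014. Theorem numbers refer to this version.

[2] V. Krishnamurthy, "Structural results for partially observed Markov decision processes," arXiv:1512.03873, 2015.

[3] A. Bušić, J.-M. Fourneau and M. Ben Mamoun, "Stochastic bounds with a low rank decomposition," *Stochastic Models*, vol. 30, 2014.

[4] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, 1997.

[5] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

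[6] D. Crisan, A. López-Yela and J. Míguez, "Stable approximation schemes for optimal filters," arXiv:1809.00301, 2018.

[7] S. N. Cohen and E. Fausti, "Exponential contractions and robustness for approximate Wonham filters," arXiv:2305.02256, 2023.

[8] S. Lototsky, R. Mikulevicius and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, 1997.

[9] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[10] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I," *J. Multivariate Anal.*, vol. 10, 1980.

[11] L. Dümbgen and A. Mösching, "On stochastic orders and total positivity," arXiv:2209.07868, 2022.

[12] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*. Springer, 1965.

[13] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

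[14] S. Karlin and H. M. Taylor, *A Second Course in Stochastic Processes*. Academic Press, 1981.

[15] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[16] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[17] E. B. Davies and B. Simon, "Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians," *J. Funct. Anal.*, vol. 59, 1984.

[18] E. C. Titchmarsh, *Eigenfunction Expansions Associated with Second-Order Differential Equations, Part I*, 2nd ed. Oxford, 1962.

[19] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
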